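# Private Online Logistic Regression: Polylogarithmic Regret and the Quadratic Price of Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, online logistic regression in dimension $d$ has regret $O(d\log BT)$ over $T$ rounds against parameters of norm $B$. The known differentially private bounds grow polynomially in $T$. We give an $\varepsilon$-differentially private learner with expected regret $\widetilde O(d^2/\varepsilon)$ on every fixed data sequence, where the hidden factors are polylogarithmic in both $B$ and $T$. We also prove that once $B$ exceeds a constant multiple of $d$, every $\varepsilon$-private learner, proper or not, has regret $\Omega(\min\{T,d^2/\varepsilon\})$. This determines the minimax regret under pure privacy up to logarithmic factors. Under $(\varepsilon,\delta)$-privacy our bound improves to $\widetilde O(d^{3/2}/\varepsilon)$.

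The upper bounds come from a private aggregating algorithm that uses no convexity. For any class of $N$ predictors under the logarithmic or square loss, its regret is polylogarithmic in $N$ and $T$.

## 1 Introduction

In round $t$ of online logistic regression, a learner publishes a predictor $p_t(y\mid x)$. It then receives an example $(x_t,y_t)$ with $\|x_t\|\le1$ and $y_t\in\{\pm1\}$, and pays $-\log p_t(y_t\mid x_t)$. Its total loss is compared with that of the best logistic model of norm at most $B$.

The non-private problem is well understood. Online Newton Step has regret $O(e^Bd\log T)$ (Hazan et al., 2007), and McMahan and Streeter (2012) asked whether the exponential factor is needed. Learners that publish a single logistic model cannot avoid it while keeping regret logarithmic in $T$ (Hazan et al., 2014). A Bayesian mixture of models does avoid it, with regret $O(d\log BT)$ (Kakade and Ng, 2004; Foster et al., 2018).

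When each example belongs to a person, the published predictors should be differentially private (DP). Private online learning has been studied since Dwork et al. (2010) and Jain et al. (2012). To our knowledge, all published private bounds for unregularized logistic regression on arbitrary sequences are polynomial in $T$. We ask whether logarithmic dependence on both $B$ and $T$ survives privacy, and at what price.

**Contributions.**

- **Polylogarithmic regret.** We obtain regret $\widetilde O(d^2/\varepsilon)$ under $\varepsilon$-DP and $\widetilde O(d^{3/2}/\varepsilon)$ under $(\varepsilon,\delta)$-DP (Theorem 6.1). Each published predictor mixes only $O(\log T)$ models.
- **A matching lower bound.** Under $\varepsilon$-DP, regret $\Omega(\min\{T,d^2/\varepsilon\})$ is unavoidable, even if the learner may publish arbitrary functions (Theorem 7.1). Pure privacy therefore squares the dependence on the dimension, and it is strictly more expensive than approximate privacy.
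- **Private aggregation for any class.** For $N$ arbitrary experts, we obtain regret $(\log^2N)\operatorname{polylog}(T)/\varepsilon$ under the logarithmic and square losses (Theorem 5.4 and Corollary 6.2). No expert needs to have small loss.

**Remark 1.1 (Scope).** Our regret bounds hold in expectation against an oblivious adversary, who fixes the sequence in advance. The algorithm runs in time polynomial in $N$ and $T$. For logistic regression it runs on a net, so its running time is exponential in $d$.

### 1.1 Technical Overview

**Challenge 1: There are too many losses to privatize.** Adding noise to all $N$ cumulative losses costs a power of $N$, and here $N\approx(BT)^d$. We keep an exponential-weights distribution with a large temperature $h$ and never publish it. Each expert receives a random threshold and joins a *pool* when its weight reaches that threshold. The pool has $O(\log T)$ members, and only their losses are released.

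**Challenge 2: Every change of the pool reads old data.** The weights may move back and forth polynomially many times, which would exhaust the privacy budget. We make each substantial movement profitable. A *phase* ends when some expert's weight has grown by a constant factor since it joined the pool. We show that the learner then beats the exponential-weights benchmark by $h$ over the phase. That benchmark trails the best expert by at most $h\log N$. After $\log N$ phases the learner has no regret left, so it can discard all past data at no cost. Each example is thus read in only $\log N$ phases.

**Challenge 3: The comparator has only $d$ parameters.** A packing argument over comparators gives only about $d/\varepsilon$. Our lower bound counts information that the learner must publish and later abandon. The data contain noise in a hidden subspace, which gains one random direction in each of $\Theta(d)$ stages. A good predictor for one stage typically fails in the next, and exhibiting such a predictor reveals $\Omega(d)$ nats. These revelations add up to $\Omega(d^2)$.

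## 2 Related Work

**Private online convex optimization.** Jain et al. (2012) and Thakurta and Smith (2013) obtain polylogarithmic regret under strong convexity, which the logistic loss lacks. For Lipschitz convex losses, Kairouz et al. (2021) and Asi et al. (2024) give bounds of order at least $\sqrt T$. Khodak et al. (2023, Appendix E.2) note that they know of no private counterpart of the logarithmic bounds for exp-concave losses. A bound based on exp-concavity alone would still carry the factor $e^B$ in our problem.

**Private prediction from experts.** Agarwal and Singh (2017) obtain a privacy cost that is polylogarithmic in $T$ but polynomial in $N$. Against oblivious adversaries, Asi et al. (2023a, 2024) obtain costs that are logarithmic in $N$ but polynomial in $T$. When some expert has zero loss, Asi et al. (2023b) obtain regret of order $\log^2N/\varepsilon$ under pure privacy and $\log^{3/2}N/\varepsilon$ under approximate privacy, up to other logarithms. We reach these rates without realizability.

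**Comparison with prior techniques.** Several of our ingredients are known.

1. The learner inside the pool is the aggregating algorithm of Vovk (1990) run on tree-aggregated losses (Dwork et al., 2010; Chan et al., 2011). We analyze it with the identically distributed noise argument of Agarwal and Singh (2017).
2. Asi et al. (2023b) also pair threshold tests with the exponential mechanism. They bound the number of switches through realizability. We allow many switches and show that they pay for restarts.
3. Persistent random thresholds are a form of coordinated sampling (Brewer et al., 1972). Small pools appear in memory-bounded learning (Peng and Zhang, 2023), and catching a rising expert by randomization goes back to Awerbuch et al. (1996). Switching on growth in any single direction is used for noisy design matrices by Sarmasarkar (2026). Our phase rule is a test of this kind on weights.
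4. The lower bound uses group privacy, as packing arguments do (Hardt and Talwar, 2010). Lemma 7.2 is an elementary Gaussian analogue of the sampling-by-equators theorem of Klartag and Regev (2011).

The new steps are the profit guarantee for a phase (Lemma 5.3), the restarts it permits, and the lower-bound construction.

## 3 Privacy Model

Two data sequences are *neighbors* if they differ in one round. A learner is $(\varepsilon,\delta)$-DP if, for all neighbors $S,S'$ and every event $E$ about the sequence of published predictors,

$$\mathbb P_S(E)\le e^\varepsilon\,\mathbb P_{S'}(E)+\delta .$$

We write $\varepsilon$-DP when $\delta=0$. This is the usual model of private online learning, except that we allow any measurable predictor to be published.

If each user sees only their own prediction, our algorithm is jointly private by the billboard lemma (Hsu et al., 2014). Our lower bound concerns published predictors and does not cover that weaker requirement.

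| Method | Privacy | Regret, up to logarithms |
|---|---|---|
| Foster et al. (2018) | none | $d$ |
| Kairouz et al. (2021) | $(\varepsilon,\delta)$ | $Bd^{1/4}\sqrt{T/\varepsilon}$ |
| Asi et al. (2024), convex losses | $(\varepsilon,\delta)$ | $B\sqrt T+B\sqrt d\,T^{1/3}\varepsilon^{-2/3}$ |
| Asi et al. (2024), experts on a net | $(\varepsilon,\delta)$ | $\sqrt{dT}+d\,T^{1/3}\varepsilon^{-2/3}$ |
| **Theorem 6.1** | $(\varepsilon,\delta)$ | $d^{3/2}/\varepsilon$ |
| **Theorems 6.1 and 7.1** | $\varepsilon$ | $\min\{T,d^2/\varepsilon\}$, **tight** for $B\gtrsim d$ |

*Table 1: Bounds for online logistic regression. The first two rows also hold against adaptive adversaries.*

## 4 Notation and Preliminaries

Throughout, $T\ge2$, $B\ge1$, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. Logarithms are natural, $\lambda=\log(eT)$, and $\sigma(z)=1/(1+e^{-z})$. The notation $\widetilde O$ hides powers of $\log B$, $\log T$ and, when $\delta>0$, $\log(1/\delta)$.

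**Problem 1 (logistic regression).** The regret is

$$R_T=\sum_{t=1}^T-\log p_t(y_t\mid x_t)-\min_{\|\theta\|\le B}\sum_{t=1}^T-\log\sigma(y_t\langle\theta,x_t\rangle).$$

**Problem 2 (aggregation).** There are $N\ge2$ experts. In round $t$ the learner publishes a distribution $q_t$ on $[N]$ and then receives $\ell_t\in[0,\Delta]^N$. Neighbors differ in one loss vector. The learner pays the *mix loss*

$$m_t=-\log\sum_uq_t(u)e^{-\ell_t(u)}\in[0,\Delta].$$

"Time $t$" means the moment after $t$ losses have arrived. We write $L_{r,t}(u)=\sum_{r<j\le t}\ell_j(u)$.

### 4.1 Private primitives

Fix a precision $c>0$. A *test with threshold $\tau$* draws $\nu\sim\mathrm{Lap}(1/c)$ once and then receives real-valued queries. It *fires* and stops at the first query $Q$ for which $Q+\nu'\ge\tau+\nu$, where $\nu'\sim\mathrm{Lap}(2/c)$ is fresh for each query. A *selection* with scores $s(u)$ returns $u$ with probability proportional to $e^{cs(u)}$.

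**Lemma 4.1** (Dwork and Roth, 2014, Theorems 3.23 and 3.10). *If every query or score changes by at most $\varsigma$ between neighbors, then a test or a selection is $2c\varsigma$-DP.*

## 5 Private Aggregation with a Small Pool

The algorithm divides time into epochs, epochs into phases, and phases into blocks. An epoch uses only its own data. A phase builds one pool. A block is a maximal stretch of a phase during which the pool is unchanged.

**Parameters.** Let $C_1$ be a sufficiently large absolute constant, and let $C_2$ be sufficiently large given $C_1$. Set

$$c=C_1\lambda,\qquad k=\lceil4e^9c\rceil,\qquad J=\lceil\log N\rceil,\qquad h=C_2\Big(\lambda^2+\frac{\Delta K}{\varepsilon}\Big),$$

where

$$K=\begin{cases}\lambda^4+\lambda^2\log N&\text{if }\delta=0,\\ \lambda^4+\lambda^{3/2}\sqrt{\log N\,\log(T/\delta)}&\text{if }\delta>0.\end{cases}$$

**Weights.** In an epoch that starts at time $t_0$, define for $t\ge t_0$

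$$Z_t=\sum_ue^{-L_{t_0,t}(u)/h},\qquad w_t(u)=e^{-L_{t_0,t}(u)/h}/Z_t .$$

For $t_0\le r\le t$, these definitions give

$$L_{r,t}(u)=h\log\frac{Z_r}{Z_t}-h\log\frac{w_t(u)}{w_r(u)}.\tag{1}$$

Thus an expert whose weight grows beats the benchmark $h\log(Z_r/Z_t)$. Since $h\ge\Delta$, we also have

$$|\log w_t(u)-\log w_{t-1}(u)|\le1.\tag{2}$$

**Scores and growth.** A phase that starts at time $a$ draws independent exponential variables $\xi_1,\dots,\xi_N$ of rate $c$. Define

$$s_t(u)=\log\frac{w_t(u)}{\xi_u},\qquad g_t=\max_u\ \log\frac{w_t(u)}{\max\{w_a(u),\xi_u\}}.$$

> **Algorithm 1: Private aggregation.**
>
> To *start a phase*, draw fresh $\xi_u$, set the pool $P=\emptyset$, and open a growth test with threshold $5$ and an admission test with threshold $-1$.
>
> Start an epoch and a phase at time $0$. For $t=0,\dots,T-1$:
>
> 1. **Growth.** If $t>0$, give $g_t$ to the growth test. If it fires, the phase is *completed*. In that case, start a new epoch at time $t$ if this was the $J$-th phase of its epoch, and then start a new phase at time $t$.
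> 2. **Admission.** While $|P|<\min\{k,N\}$, give $\max_{u\notin P}s_t(u)$ to the admission test. If it does not fire, leave the loop. If it fires, select an expert outside $P$ with scores $s_t$, add it to $P$, and open a new admission test.
> 3. **Prediction.** If a phase has just started or $P$ has changed, start a new block learner on $P$. Publish its distribution as $q_{t+1}$, or a fixed expert if $P=\emptyset$. Receive $\ell_{t+1}$.

Steps 1 and 2 form the *pool process*. They never use the outputs or the randomness of the block learners.

**The block learner.** Let $D=\lceil\log_2T\rceil+1$. The block learner places its loss vectors, restricted to $P$, at the leaves of a binary tree with $D$ levels. Each node releases the sum of its leaves plus independent $\mathrm{Lap}(\beta)$ noise in each coordinate, where $\beta=2Dk\Delta/\varepsilon$.

Every prefix sum is a sum of at most $D$ nodes. The learner adds fresh noise vectors to it until it contains exactly $D$ of them. Writing $\widehat L$ for the result, it publishes $q(u)\propto e^{-\widehat L(u)}$ on $P$.

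**Lemma 5.1 (One block).** *For a fixed nonempty pool of size at most $k$ and a fixed block $(r,t]$, the block learner is $\varepsilon/2$-DP and*

$$\mathbb E\sum_{r<j\le t}m_j\le\min_{u\in P}L_{r,t}(u)+\frac hk .$$

### 5.1 Every completed phase is profitable

Write $(a,b]$ for the rounds of a phase. Every phase is completed except the last, for which $b=T$.

**Lemma 5.2 (The pool catches rising experts).** *With probability at least $1-1/T$ over the pool process, every phase $(a,b]$ satisfies the following.*

1. *For $a\le t<b$, after the admission step at time $t$, the pool contains every $u$ with $s_t(u)\ge0$.*
2. *For $a\le t\le b$, some $u$ has $s_t(u)\ge1$ and $w_t(u)\ge w_a(u)/e$.*
3. *If the phase is completed, then $g_b\ge4$.*

The main point of the proof is that the growth test fires before the pool reaches its cap $k$.

**Lemma 5.3 (Profit).** *Assume the event of Lemma 5.2. For a phase $(a,b]$, let $F$ be the sum, over its blocks, of the loss of the best pool member on that block. Then*

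$$F\le h\log\frac{Z_a}{Z_b}+\begin{cases}-2h&\text{if the phase is completed},\\ +h&\text{otherwise.}\end{cases}$$

### 5.2 Main Result

**Theorem 5.4 (Private aggregation).** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and each $q_t$ is supported on at most $k=O(\log T)$ experts. For every fixed loss sequence,*

$$\mathbb E\sum_{t=1}^Tm_t-\min_uL_{0,T}(u)\le h(\log N+3)=O\Big(\Big(\lambda^2+\frac{\Delta K}{\varepsilon}\Big)\log N\Big).$$

## 6 Private Online Logistic Regression

Take a $1/T$-net of the ball of radius $B$ with $N\le(3BT)^d$ points. Give each net point $u$ the smoothed predictor

$$p_u(y\mid x)=\Big(1-\frac1T\Big)\sigma(y\langle u,x\rangle)+\frac1{2T}.$$

Run Algorithm 1 on the losses $\ell_t(u)=-\log p_u(y_t\mid x_t)$, with $\Delta=\log2T$. Publish $p_t=\sum_uq_t(u)p_u$.

**Theorem 6.1.** *This learner is $(\varepsilon,\delta)$-DP. With $\Lambda=d\log(3BT)$, every fixed data sequence satisfies*

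$$\mathbb E R_T=\begin{cases}O\big((\lambda^3\Lambda^2+\lambda^5\Lambda)/\varepsilon\big)&\text{if }\delta=0,\\ O\big((\lambda^{5/2}\Lambda^{3/2}\sqrt{\log(T/\delta)}+\lambda^5\Lambda)/\varepsilon\big)&\text{if }\delta>0.\end{cases}$$

*Proof.* Changing one example changes one loss vector, and $p_t$ is a function of $q_t$. Privacy therefore follows from Theorem 5.4.

The loss of $p_t$ equals $m_t$. The logistic loss is $1$-Lipschitz in $\theta$, so rounding to the net costs at most $1/T$ per round. Smoothing costs at most $-\log(1-1/T)\le2/T$ per round. Hence the best expert's total loss exceeds that of the best parameter by at most $3$. Apply Theorem 5.4 with $\log N\le\Lambda$ and $\Delta\le\lambda$. ∎

**Corollary 6.2 (Other classes and losses).** *For any $N$ experts and any fixed sequence, there are $(\varepsilon,\delta)$-DP learners with the following expected regret.*

1. *Logarithmic loss on a finite label set $\mathcal Y$: $O(K\log N\log(|\mathcal Y|T)/\varepsilon)$.*
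2. *Square loss with predictions and labels in $[0,1]$: $O(K\log N/\varepsilon)$.*
3. *Arbitrary losses in $[0,1]$, with one expert played per round: $O(\lambda\sqrt{T\log N}+K\log N/\varepsilon)$.*

*Proof.* For (1), mix each expert with weight $1/T$ of the uniform distribution and argue as above.

For (2), the map $p\mapsto e^{-(p-y)^2/2}$ is concave on $[0,1]$. Run Algorithm 1 on half the square loss. The $q_t$-average of the predictions then has loss at most $2m_t$.

For (3), multiply the losses by $\eta$, set $\Delta=\eta$, and sample an expert from $q_t$. By Hoeffding's lemma, its expected loss is at most $m_t/\eta+\eta/8$. Take $\eta=\lambda\sqrt{(\log N)/T}$. ∎

## 7 Lower Bound

**Theorem 7.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2560$, $B\ge2048d$ and $T\ge d$. For every $\varepsilon$-DP learner, some fixed data sequence satisfies*

$$\mathbb ER_T\ge c_0\min\{T,\ d^2/\varepsilon\}.$$

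Always predicting $1/2$ has regret at most $T\log2$. Together with Theorem 6.1, this shows that the minimax regret in this range is $\min\{T,d^2/\varepsilon\}$, up to powers of $\log BT$.

The proof uses the following fact. A fixed bounded function is exponentially unlikely to notice the removal of one random direction from a Gaussian.

**Lemma 7.2.** *Let $n\ge3$, let $\varphi:\mathbb R^n\to[-1,1]$ be Borel, and let $v$ be uniform on the unit sphere. Then*

$$\mathbb P_v\Big(\mathbb E_{\mathcal N(0,I-vv^\top)}\varphi-\mathbb E_{\mathcal N(0,I)}\varphi\ge\tfrac14\Big)\le2\,(17/16)^{-(n-1)/2}.$$

**Remark 7.3 (Finite classes).** The proof of Theorem 7.1 still works, with half the constant, when the comparator is restricted to a $1/32$-net of the ball of radius $2048d$. Such a net has $\log N=O(d\log d)$. Hence the exponent $2$ on $\log N$ in the pure-DP case of Corollary 6.2(1) cannot be lowered.

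## 8 Conclusion

Private online logistic regression admits regret that is polylogarithmic in the horizon and in the norm of the comparator. Under pure privacy, the price is a quadratic dependence on the dimension, and this price is necessary.

We do not know whether $d^{3/2}$ is optimal under approximate privacy. It also remains open whether the same rates hold against adaptive adversaries, and whether they can be attained in time polynomial in $d$.

---

**Appendix roadmap.** Appendix A proves Lemmas 5.1–5.3 and the regret bound of Theorem 5.4. Appendix B proves its privacy guarantee. Appendix C proves Lemma 7.2 and Theorem 7.1.

## A Regret Analysis of Algorithm 1

### A.1 Proof of Lemma 5.1

One loss vector enters $D$ nodes and changes each by at most $k\Delta$ in $\ell_1$ norm. The Laplace mechanism with scale $\beta=2Dk\Delta/\varepsilon$ is therefore $\varepsilon/2$-DP.

In every round, the noise in $\widehat L$ has the law of a vector $\zeta$ whose coordinates are independent sums of $D$ independent $\mathrm{Lap}(\beta)$ variables. The losses are fixed, so $\mathbb Em_j$ depends only on this law. We may therefore compute the expected total loss as if one draw of $\zeta$ were used throughout the block. In that case the mix losses telescope:

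$$\sum_{r<j\le t}m_j=-\log\frac{\sum_{u\in P}e^{-L_{r,t}(u)-\zeta(u)}}{\sum_{u\in P}e^{-\zeta(u)}}\le\min_{u\in P}L_{r,t}(u)+\log k+2\|\zeta\|_\infty .$$

Since $\mathbb Ee^{\pm\zeta(u)/(2\beta)}=(4/3)^D$, Jensen's inequality gives $\mathbb E\|\zeta\|_\infty\le2\beta(D+\log2k)$. Both $k$ and $D$ are $O(\lambda)$. Hence

$$k\big(\log k+2\,\mathbb E\|\zeta\|_\infty\big)=O(\lambda^2+\Delta\lambda^4/\varepsilon),$$

which is at most $h$ when $C_2$ is large. ∎

### A.2 Proof of Lemma 5.2

Condition on the history up to the start $a$ of a phase. Define $w_t$ for all $a\le t\le T$ as though the current epoch never ended. Because the losses are fixed, these weights are now deterministic, while the $\xi_u$ are fresh.

For any set $U$ of experts and any numbers $z_u\ge0$,

$$\mathbb P(\xi_u>z_u\text{ for all }u\in U)=\exp\Big(-c\sum_{u\in U}z_u\Big).\tag{3}$$

**Step 1: Part 2.** Fix $t$ and let $U=\{u:w_t(u)\ge w_a(u)/e\}$. The experts outside $U$ have total $w_t$-weight at most $1/e$, so $U$ has weight at least $1/2$. Apply (3) with $z_u=w_t(u)/e$. Except with probability $e^{-c/(2e)}\le e^{-c/6}$, some $u\in U$ has $s_t(u)\ge1$.

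**Step 2: The tests are accurate.** The tests of the phase draw at most $2(T+k+1)$ Laplace variables. Each exceeds $1/2$ in absolute value with probability at most $e^{-c/4}$. Assume that none does. Then a test with threshold $\tau$ fires on every query that is at least $\tau+1$, and only on queries that are at least $\tau-1$. This proves part 3.

**Step 3: Every admitted expert has score at least $-3$.** The density of $\xi_u$ is at most $c$. For each $t$ we therefore have

$$\mathbb E\sum_ue^{cs_t(u)}\mathbf 1\{s_t(u)<-3\}\le\sum_u\int_{e^3w_t(u)}^\infty\Big(\frac{w_t(u)}z\Big)^c\,c\,dz=\frac c{c-1}e^{-3(c-1)} .$$

By Markov's inequality, the sum inside the expectation is at most $e^{-5c/2}$, except with probability $2e^3e^{-c/2}$. Assume this for all $t$.

When an admission test fires, some expert outside $P$ has score at least $-2$. That expert has selection weight at least $e^{-2c}$. Each of the at most $k$ selections therefore returns a score below $-3$ with probability at most $e^{-c/2}$. Assume that none does.

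**Step 4: The phase ends before the weights move far.** Let $W_t(u)=\max_{a\le r\le t}w_r(u)$. Let $t^*$ be the first time at which $\sum_uW_t(u)\ge2e^6$, or $T+1$ if there is none. This time is deterministic and larger than $a$.

Suppose $t^*\le T$, and let $U=\{u:W_{t^*}(u)\ge e^6w_a(u)\}$. The experts outside $U$ contribute at most $e^6$ to the sum, so $\sum_{u\in U}e^{-6}W_{t^*}(u)\ge1$. By (3), except with probability $e^{-c}$, some $u\in U$ has $\xi_u\le e^{-6}W_{t^*}(u)$.

At a time $r\in(a,t^*]$ where $w_r(u)=W_{t^*}(u)$, we then have $g_r\ge6$. By Step 2, the phase ends no later than $r$. Thus $b\le t^*$. The same inequality is trivial when $t^*=T+1$.

**Step 5: The cap is not reached.** Admissions occur at times $t<b\le t^*$. By Step 3, every admitted expert satisfies $\xi_u\le e^3W_{t^*-1}(u)$.

The number of experts satisfying this inequality is a sum of independent indicators. Its mean is at most

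$$c\,e^3\sum_uW_{t^*-1}(u)\le2e^9c\le k/2 .$$

By the Chernoff bound, this number is less than $k$, except with probability $e^{-k/6}$. Every admission loop then ends either with $P=[N]$ or with a test that does not fire. In the second case, Step 2 shows that all scores outside $P$ are negative. This proves part 1.

The failure probabilities for one phase sum to $O(T+k)e^{-c/6}$. There are at most $T$ phases, so the total is at most $1/T$ when $C_1$ is large. ∎

### A.3 Proof of Lemma 5.3

The block boundaries are $a$, $b$ and the admission times. By parts 1 and 2 of Lemma 5.2 at time $a$, the pool is nonempty in every block.

For a boundary $t$, let $F(t)$ be the part of $F$ that comes from blocks inside $(a,t]$, and put

$$X(t)=F(t)-h\log(Z_a/Z_t).$$

An expert $u$ admitted at time $\tau<t$ belongs to the pool in every block of $(\tau,t]$. By (1),

$$X(t)\le X(\tau)-h\log\frac{w_t(u)}{w_\tau(u)}=X(\tau)-h\big(s_t(u)-s_\tau(u)\big).\tag{4}$$

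We use the following observation twice. Suppose $a<t\le b$ and $s_t(u)\ge1$. By (2), $s_{t-1}(u)\ge0$, so $u$ was admitted at some time $\tau\in[a,t-1]$. If $\tau>a$, then $u$ was still outside the pool after time $\tau-1$. In that case $s_{\tau-1}(u)<0$, and (2) gives $s_\tau(u)<1$.

**Every boundary satisfies $X(t)\le h$.** We use induction, starting from $X(a)=0$. For a boundary $t>a$, take the expert $u$ from part 2 of Lemma 5.2, and let $\tau$ be its admission time.

- If $\tau=a$, then $w_t(u)\ge w_a(u)/e$, and (4) gives $X(t)\le h$.
- If $\tau>a$, then $s_t(u)\ge1>s_\tau(u)$, and (4) gives $X(t)\le X(\tau)\le h$.

**A completed phase satisfies $X(b)\le-2h$.** By part 3, some expert $u$ has $w_b(u)\ge e^4w_a(u)$ and $s_b(u)\ge4$. Let $\tau$ be its admission time.

- If $\tau=a$, then (4) gives $X(b)\le-4h$.
- If $\tau>a$, then (4) gives $X(b)\le X(\tau)-3h\le-2h$. ∎

### A.4 Proof of the regret bound in Theorem 5.4

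Condition on all randomness of the pool process, and suppose the event of Lemma 5.2 holds. The blocks and pools are now fixed, and the noise of the block learners is independent of them. Lemma 5.1 therefore applies to each block.

Every block starts with an admission, so a phase has at most $k$ blocks. The expected mix loss of a phase is thus at most $F+h$. By Lemma 5.3, this is at most $h\log(Z_a/Z_b)-h$ for a completed phase. For the last phase it is at most $h\log(Z_a/Z_b)+2h$.

Over an epoch $(t_0,t_1]$, the logarithms telescope to

$$h\log\frac N{Z_{t_1}}\le\min_uL_{t_0,t_1}(u)+h\log N .$$

Every epoch except the last contains $J\ge\log N$ completed phases. Its expected mix loss is therefore at most $\min_uL_{t_0,t_1}(u)$. The last epoch exceeds its own minimum by at most $h\log N+2h$. The minima of the epochs sum to at most $\min_uL_{0,T}(u)$.

Outside the event of Lemma 5.2, the regret is at most $T\Delta$. This adds at most $\Delta\le h$ to the expectation, for a total of $h(\log N+3)$. ∎

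## B Privacy Analysis of Algorithm 1

Draw the vectors $\xi$ for all phases in advance and condition on them. They do not depend on the data. The *pool transcript* consists of the phase endings, the admission times and the admitted experts. We first show that it is $(\varepsilon/2,\delta)$-DP.

**Sensitivity.** Fix the starting times of the epoch and of the phase. Changing one loss vector changes each $L_{t_0,t}(u)/h$ and $\log Z_t$ by at most $\Delta/h$. It therefore changes $\log w_t(u)$ and $s_t(u)$ by at most $2\Delta/h$, and $g_t$ by at most $4\Delta/h$. By Lemma 4.1, each test and each selection is $\varepsilon_0$-DP, where $\varepsilon_0=8c\Delta/h$.

**One epoch.** The growth test does not depend on the pool. We may therefore generate a phase by first running its growth test, which determines $b$, and then running the admissions at times $a,\dots,b-1$. At most $k$ admission tests are queried, and at most $k$ selections are made.

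Given the earlier epochs, an epoch is thus an adaptive composition of at most $n_0=J(2k+1)=O(\lambda\log N)$ mechanisms, each $\varepsilon_0$-DP.

**All epochs.** The probability of a given transcript is a product with one factor per epoch. The factor of an epoch $(t_0,t_1]$ depends only on the losses in $(t_0,t_1]$. For neighboring sequences, at most one factor differs.

If $\delta=0$, the log-likelihood ratio is therefore at most

$$n_0\varepsilon_0=O(\Delta\lambda^2\log N/h)\le\varepsilon/2 .$$

Suppose now that $\delta>0$. The privacy loss of each mechanism lies in $[-\varepsilon_0,\varepsilon_0]$. Its conditional mean is at most $\varepsilon_0(e^{\varepsilon_0}-1)\le2\varepsilon_0^2$ (Dwork and Roth, 2014, Lemma 3.18). By the Azuma–Hoeffding inequality, the privacy loss of the $j$-th epoch exceeds

$$2n_0\varepsilon_0^2+\varepsilon_0\sqrt{2n_0\log(T/\delta)}$$

with probability at most $\delta/T$. Our choice of $h$ makes this quantity at most $\varepsilon/2$. There are at most $T$ epochs, and at most one has nonzero privacy loss. A union bound shows that the transcript is $(\varepsilon/2,\delta)$-DP.

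**The published distributions.** The pool process ignores the block learners, so we may generate its entire transcript first. Given the transcript, the changed loss belongs to one block, whose outputs are $\varepsilon/2$-DP by Lemma 5.1. Basic composition gives $(\varepsilon,\delta)$-DP. Averaging over $\xi$ preserves this guarantee. ∎

## C Proof of the Lower Bound

### C.1 Proof of Lemma 7.2

Let $S$ be the set of unit vectors in the event. Let $\alpha$ be its measure, and assume $\alpha>0$. For $\gamma\in(0,1]$, let $M_\gamma$ be the mixture of $\mathcal N(0,I-\gamma vv^\top)$ over $v$ uniform in $S$. Integrating $\varphi$ shows that $\|M_1-\mathcal N(0,I)\|_1\ge1/4$.

Let $\gamma<1$, and let $v,v'$ be independent and uniform in $S$. A Gaussian integral gives

$$1+\chi^2\big(M_\gamma\,\|\,\mathcal N(0,I)\big)=\mathbb E\det\big(I-\gamma^2vv^\top v'v'^\top\big)^{-1/2}\le\mathbb E\big(1-\langle v,v'\rangle^2\big)^{-1/2}.$$

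Put $p=(n-1)/2\ge1$. If $v''$ is uniform on the whole sphere, then $\langle v'',v'\rangle^2$ has law $\mathrm{Beta}(1/2,p)$. The density of $v$ with respect to the uniform measure is at most $1/\alpha$. By Jensen's inequality, the last expectation is therefore at most

$$\Big(\frac1\alpha\,\mathbb E\big(1-\langle v'',v'\rangle^2\big)^{-p/2}\Big)^{1/p}=\Big(\frac1\alpha\cdot\frac{\mathrm B(1/2,p/2)}{\mathrm B(1/2,p)}\Big)^{1/p}.$$

Here $\mathrm B(1/2,z)=\int_0^\infty e^{-zs}(1-e^{-s})^{-1/2}ds$ is the beta function. Substituting $s=2s'$ shows that $\mathrm B(1/2,p/2)\le2\,\mathrm B(1/2,p)$.

The squared $L_1$ distance is at most the $\chi^2$ divergence, so

$$1+\|M_\gamma-\mathcal N(0,I)\|_1^2\le(2/\alpha)^{1/p}.$$

As $\gamma\uparrow1$, the measures $M_\gamma$ converge weakly to $M_1$. Total variation is lower semicontinuous under weak convergence. Hence $17/16\le(2/\alpha)^{1/p}$, which is the claim. ∎

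### C.2 Proof of Theorem 7.1

**Instance family.** Let

$$m=\lfloor d/4\rfloor,\qquad r=\min\Big\{\Big\lfloor\frac m{640\varepsilon}\Big\rfloor,\ \Big\lfloor\frac Tm\Big\rfloor\Big\}.$$

Then $m\ge640$, $r\ge1$, and $mr=\Omega(\min\{T,d^2/\varepsilon\})$.

Let $G\in\mathbb R^{d\times2m}$ have independent standard Gaussian entries. Independently, let $v_1,\dots,v_{2m}$ be a uniformly random orthonormal basis of $\mathbb R^{2m}$. Fix $\mu\in\mathbb R^d$ with $\|\mu\|=1/64$.

For $m\le i\le2m$, define a distribution $\mathcal D_i$ on examples as follows. Draw $y$ uniformly from $\{\pm1\}$ and draw independent standard Gaussians $z_1,\dots,z_i$. Set

$$\widetilde x=y\mu+G\sum_{j\le i}z_jv_j,\qquad x=\widetilde x/\|\widetilde x\|,$$

with $x=0$ if $\widetilde x=0$.

The sequence has stages $i=m,\dots,2m-1$. Stage $i$ consists of $r$ independent examples from $\mathcal D_i$. The remaining rounds have $x=0$ and uniform labels. In those rounds every comparator pays $\log2$, and the learner pays at least $\log2$ in expectation. It therefore suffices to bound the regret on the first $mr$ rounds.

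Let $f_t(x)=2p_t(+1\mid x)-1$, and let $\bar f_i$ be the average of the $f_t$ over stage $i$. Define the *advantage* of a function $f$ on $\mathcal D_i$ as $A_i(f)=\mathbb E_{\mathcal D_i}[yf(x)]$. Since $-\log p\ge1-p$, the learner's expected loss on the first $mr$ rounds is at least

$$\frac r2\sum_{i=m}^{2m-1}\big(1-\mathbb EA_i(\bar f_i)\big).\tag{5}$$

**Step 1: One comparator fits all stages.** Let $\Pi$ be the projection onto the orthogonal complement of the range of $G$, and let $\theta=B\,\Pi\mu/\|\Pi\mu\|$. In every stage, $y\langle\theta,x\rangle=B\|\Pi\mu\|/\|\widetilde x\|$.

We have $\mathbb E\|\widetilde x\|^2=\|\mu\|^2+id\le d^2$. The ratio $\|\Pi\mu\|^2/\|\mu\|^2$ has law $\mathrm{Beta}(d/2-m,m)$, so

$$\mathbb E\|\Pi\mu\|^{-2}=64^2\,\frac{d-2}{d-2m-2}\le4\cdot64^2 .$$

For $s>0$ we have $\log(1+e^{-s})\le1/s$. By the Cauchy–Schwarz inequality, the comparator's expected loss per round is at most $128d/B\le1/16$.

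**Step 2: A predictor cannot anticipate the next stage.** The vectors $Gv_j$ are independent standard Gaussians in $\mathbb R^d$. The data through stage $i$ involve only $Gv_1,\dots,Gv_i$. Hence $Gv_{i+1}$ is independent of the collection $(\bar f_i,Gv_1,\dots,Gv_i)$.

Draw a fresh example from $\mathcal D_{i+1}$. Condition on this collection and on the example's coefficients $z_1,\dots,z_{i+1}$. Given $y$, the vector $\widetilde x$ is Gaussian with covariance $z_{i+1}^2I$, and the two possible means differ by $2\mu$. The total variation distance between these two laws is at most $\|\mu\|/|z_{i+1}|$. Since $|\bar f_i|\le1$,

$$\mathbb EA_{i+1}(\bar f_i)\le\mathbb E\min\Big\{1,\frac{\|\mu\|}{|z_{i+1}|}\Big\}\le\mathbb P\big(|z_{i+1}|\le\tfrac18\big)+8\|\mu\|\le\frac14 .$$

Define

$$I_i=\mathbf 1\big\{A_i(\bar f_i)-A_{i+1}(\bar f_i)\ge\tfrac14\big\}.$$

Advantages lie in $[-1,1]$, so $A_i(\bar f_i)\le A_{i+1}(\bar f_i)+\frac14+2I_i$. Taking expectations gives

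$$\mathbb EA_i(\bar f_i)\le\tfrac12+2\,\mathbb EI_i .\tag{6}$$

**Step 3: Without the data, the events $I_i=1$ are rare.** Let $\mathbb P$ be the joint law of $G$, the basis and the first $mr$ published predictors. Let $\mathbb Q$ be the corresponding law when the learner is instead run on a fixed dummy sequence. Under $\mathbb Q$, the predictors are independent of $G$ and the basis.

Work under $\mathbb Q$, and condition on the predictors, on $G$, and on $v_{i+2},\dots,v_{2m}$. Given $G$, the distribution $\mathcal D_j$ depends only on $E_j=\operatorname{span}(v_1,\dots,v_j)$. The conditioning determines $E_j$ for every $j\ge i+1$. It therefore determines every $I_j$ with $j>i$.

The vector $v_{i+1}$ is still uniform on the unit sphere of $E_{i+1}$, and $E_i=E_{i+1}\cap v_{i+1}^\perp$. Apply Lemma 7.2 inside $E_{i+1}$, which has dimension $i+1\ge m+1$, to the function

$$\varphi(z)=\mathbb E_y\Big[y\,\bar f_i\Big(\frac{y\mu+Gz}{\|y\mu+Gz\|}\Big)\Big].$$

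The conditional probability that $I_i=1$ is at most $2(17/16)^{-m/2}\le e^{-m/40}$. The conditional expectation of $e^{mI_i/40}$ is therefore at most $2$. Applying this bound successively for $i=m,m+1,\dots,2m-1$ gives

$$\mathbb E_{\mathbb Q}\exp\Big(\frac m{40}\sum_iI_i\Big)\le2^m .$$

**Step 4: Privacy keeps these events rare.** The first $mr$ predictors depend on at most $mr$ examples. Group privacy gives $\mathbb P\le e^{\varepsilon mr}\,\mathbb Q$. By Jensen's inequality,

$$\frac m{40}\sum_i\mathbb E_{\mathbb P}I_i\le\log\mathbb E_{\mathbb P}\exp\Big(\frac m{40}\sum_iI_i\Big)\le\varepsilon mr+m\log2 .$$

Both $\varepsilon r$ and $\log2$ are at most $m/640$. Hence $\sum_i\mathbb E_{\mathbb P}I_i\le m/8$.

**Step 5: Conclusion.** By (6), $\sum_i\mathbb EA_i(\bar f_i)\le3m/4$. By (5), the learner's expected loss on the first $mr$ rounds is at least $mr/8$. By Step 1, the comparator's expected loss on these rounds is at most $mr/16$.

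The expected regret is thus at least $mr/16=\Omega(\min\{T,d^2/\varepsilon\})$. The sequence was drawn independently of the learner's randomness, so some fixed sequence has expected regret at least this large. ∎
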